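# A sharp threshold for oracle inference from unreplicated matrix-variate data with unrestricted means

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation among the samples of a genomic study can inflate the test statistics of all genes. So can small effects on many genes. We determine when a single data matrix can tell the two apart. The $n$ samples have an unknown, well-conditioned precision matrix with at most $d$ nonzero entries per row. The genes have an unknown covariance matrix of effective rank at least $r$. The regression coefficients are unrestricted, so no gene need be null.

For Gaussian data, with $r$ polynomially larger than $n$ and $d$ at most a small fraction of $n$, we prove a dichotomy. If $d=o(\sqrt{r\log r})$, a polynomial-time procedure matches generalized least squares with the true covariance, in both its estimates and its standard errors. If $d$ is of order $\sqrt{r\log r}$ or larger, no procedure does so, and every calibrated Wald statistic has worst-case relative efficiency zero. For polynomially large $d$ up to the threshold, the minimax relative error in the design effect is of order $d/\sqrt{r\log n}$.

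*Keywords:* design effect, empirical null, generalized least squares, graphical modeling, minimax rate

## 1 Introduction

An expression study measures $m$ genes on $n$ samples and tests one contrast per gene. The test statistics are often more dispersed than their reference distribution. Efron (2009) observed that unsuspected correlation among the samples can cause this. It is also possible that many genes have small effects. The two explanations lead to opposite scientific conclusions.

Hornstein, Fan, Shedden and Zhou (2019) proposed to estimate a sparse precision matrix for the samples from the data matrix itself, and then to apply generalized least squares (GLS). They proved rates of convergence, and gave numerical evidence that the tests become more efficient and correctly calibrated. Their data also show how much depends on the treatment of the mean. At one penalty level, 1006 of 2000 genes are significant when all genes are centered within groups. Only one is significant when 64 genes are centered in this way.

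The difficulty is structural. Removing an unrestricted mean deletes the component of every gene along the design. The variance of that component determines the standard errors, and its covariance with the residuals determines the GLS weights. Neither can be estimated directly. We ask when the sparsity of the sample graph is enough to recover them.

### 1.1 Our approach and contributions

Let $d$ bound the number of nonzero entries in a row of the precision matrix, and let $r$ be the effective number of independent genes. Our main result, Theorem 6, is that oracle inference is possible exactly when
$$d=o\big(\sqrt{r\log r}\big).$$
Below this threshold, the unknown mean and covariance cost nothing asymptotically. At or above it, a Wald statistic can be calibrated only by making its standard error infinitely larger than the oracle's.

The residuals determine the precision matrix up to a low-rank term, and that term is a function of the precision matrix. Algorithm 1 solves this fixed-point relation by thresholding. Its error has no centering bias, so it reproduces the oracle $t$-statistics of all genes even when $n$ is fixed.

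Thresholding leaves a bias of up to $\sqrt{(\log n)/r}$ on each edge. Algorithm 2 lowers this to $1/\sqrt{r\log n}$, below the noise level of a single entry. It thereby accounts for edges that are individually undetectable. Our lower bound shows that this cannot be improved, for any design with a fixed number of columns and bounded rows.

### 1.2 Related work

The closest work is Hornstein et al. (2019), which builds on Zhou (2014). Their covariance rates contain a centering bias of order at least $1/n$. They assume $o(m/\log m)$ edges among samples and $o(n/\log m)$ edges among genes, and they give no limit distribution or lower bound. We bound the degree of the sample graph and assume no sparsity among genes. In the same model, Allen and Tibshirani (2012) decorrelate the data, and Chen and Liu (2018) test independence of the samples.

Bai, Choi and Liao (2019) give sufficient conditions for feasible GLS in panels with a sparse covariance matrix. DellaVigna et al. (2025) threshold correlations computed from many outcomes to adjust least squares standard errors. They study the bias caused by misclassified pairs, and show that some restriction on the dependence is necessary.

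Other methods identify the null distribution through null genes. They include confounder adjustment (Wang et al., 2017) and empirical null estimation (Jin and Cai, 2007; Cai and Jin, 2010; Carpentier et al., 2021; Kotekal and Gao, 2024). Given only the test statistics, with arbitrary alternatives, the oracle Benjamini–Hochberg (BH) procedure cannot be mimicked when the number of non-nulls is much larger than $m/\log m$ (Roquain and Verzelen, 2022). From this literature we take the use of characteristic functions to gain a logarithmic factor under mean-shift contamination. Here the null cases are pairs of samples, and their location is an unknown low-rank matrix.

For an intercept-only design, decomposition (3) below is used for compositional data by Zhang, Wang and Lin (2023). Their bounds contain an identification error that vanishes only with the dimension. Cao, Lin and Li (2019) treat the covariance analogue. Chandrasekaran, Parrilo and Willsky (2012) study general sparse plus low-rank precision matrices.

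Algorithm 1 borrows its decreasing thresholds from Netrapalli et al. (2014). Algorithm 2 uses the sine score of Andrews (1974). The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

### 1.3 Notation and organization

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The largest Euclidean norm of a row is $\|\cdot\|_{\rm row}$. The entrywise product is $\circ$, and exponentials of matrices are also entrywise.

The constants $k$ and $M$ are introduced below. Constants $C,c>0$ may change between lines. They depend only on $k$ and $M$, and on $\epsilon$ or the subgaussian norm where these occur. A large constant $C_1$ and a small constant $c_0$ depend only on $k$ and $M$.

Section 2 presents the model and algorithms, and Section 3 states the results. All proofs are in the Supplement.

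## 2 Models and methods

**The model.** We observe one $n\times m$ matrix
$$X=D\beta+B^{1/2}ZA^{1/2}.\tag{1}$$
The entries of $Z$ are independent and uniformly subgaussian, with mean zero and variance one. The matrix $\beta\in\mathbb R^{k\times m}$ is arbitrary. The known design $D$ has a fixed number $k$ of columns and satisfies
$$D^TD=nI_k,\qquad \|D\|_{\rm row}\le M/2.$$
After rescaling, this covers two groups of comparable sizes. For a known $\delta\ne0$, the target is $\gamma=\beta^T\delta\in\mathbb R^m$.

Let $\Theta=B^{-1}$. The GLS weights and the design effect are
$$w(\Theta)=\Theta D(D^T\Theta D)^{-1}\delta,\qquad v(\Theta)=\delta^T(D^T\Theta D)^{-1}\delta.\tag{2}$$
We omit the argument at the true $\Theta$. The oracle estimator $\gamma^*=X^Tw$ has mean $\gamma$ and covariance $vA$. We use the following assumptions.

**(A1)** The eigenvalues of $\Theta$ lie in $[1/M,M]$. Each row has at most $d$ nonzero entries, where $1\le d\le c_0n$.

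**(A2)** $A\succeq0$, $\operatorname{tr}A=m$, $\min_j a_{jj}\ge1/M$, and $\|A\|\le m/r$ for a known integer $r\le m$.

**(A3)** $Z$ is Gaussian and $\|\Theta D\|_{\rm row}\le M$.

If $\|A\|$ is bounded, one may take $r\asymp m$. The bound in (A3) prevents any sample from receiving a dominant GLS weight. With a suitable $M$, it holds whenever the rows of $\Theta$ have bounded $\ell_1$ norm. We write $\mathcal P$ for the set of parameters $(\beta,A,B)$ in the model (A1)–(A3).

### 2.1 Identification from residuals

Let $\nu=n-k$, and let the columns of $O\in\mathbb R^{n\times\nu}$ be an orthonormal basis of the complement of the column space of $D$. The residual covariance is $S=OO^TXX^TOO^T/m$. The Moore–Penrose inverse of $\mathbb ES$ is
$$Q(\Theta)=O(O^TBO)^{-1}O^T=\Theta-L(\Theta),\qquad L(\Theta)=\Theta D(D^T\Theta D)^{-1}D^T\Theta.\tag{3}$$

**Proposition 1.** *Let $\Theta$ and $\Theta'$ be positive definite, with at most $d$ nonzero entries per row. Suppose that $\Theta Dx$ has more than $(k+1)(2d-1)$ nonzero entries for every $x\ne0$. Then $Q(\Theta)=Q(\Theta')$ implies $\Theta=\Theta'$.*

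For example, ten independent pairs of discordant twins have $k=d=2$ and satisfy the condition. Some bound of the form $d\le c_0n$ is necessary, because a random effect shared by a whole group changes $v$ but not $Q$.

The sparse restricted maximum likelihood estimator (cf. Patterson and Thompson, 1971) is
$$\widetilde\Theta\in\operatorname*{arg\,min}_{\Theta'\text{ satisfying (A1)}}\big\{\operatorname{tr}(SQ(\Theta'))-\log\det(O^TQ(\Theta')O)\big\}.\tag{4}$$
Computing it requires a search over graphs. The next two methods run in polynomial time and do not use $d$.

### 2.2 Iterated thresholding method

Given an estimate $V\in\mathbb R^{n\times k}$ of $\Theta D$, let $V^\flat$ be $V$ with each row projected onto the ball of radius $2M$. Let $G^\flat$ be the Frobenius projection of $D^TV/n$ onto the symmetric matrices with eigenvalues in $[1/(2M),2M]$. We estimate $L(\Theta)$ by
$$\mathcal L(V)=V^\flat(G^\flat)^{-1}(V^\flat)^T/n.$$

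**Algorithm 1: GLS with iterated thresholding**

Input: $X$, $D$, and a confidence parameter $\ell\ge\log n$. Put $\zeta=\sqrt{\ell/r}$.

Output: $\widehat\Theta$, $\widehat V$, $\widehat\tau$, and test statistics.

1. **Invert the residual covariance.** Set $\widehat Q=S^+$ and $V_0=0$.
2. **Iterate.** For $t=0,\dots,\lceil\log_2r\rceil$, obtain $\Theta_t$ by soft thresholding every entry of $\widehat Q+\mathcal L(V_t)$ at $\lambda_t=C_1(\zeta+2^{-t}/n)$. Set $V_{t+1}=\Theta_tD$.
3. **Estimate the scale.** Let $\widehat\Theta$ be the last iterate. Set $\widehat V=\widehat\Theta D$ and $\widehat\tau=\operatorname{tr}\{(\widehat\Theta-\mathcal L(\widehat V))S\}/\nu$.
4. **Form test statistics.** Return $T_j(\widehat\Theta)$, where, for the $j$th column $X_j$ of $X$,
$$T_j(\Theta')=\frac{w(\Theta')^TX_j}{\{v(\Theta')\,X_j^TQ(\Theta')X_j/\nu\}^{1/2}}.$$

For Gaussian data with $\gamma_j=0$, the oracle statistic $T_j(\Theta)$ has the $t_\nu$ distribution.

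### 2.3 Sine refinement method

If $Y\sim N(\mu,\sigma^2)$, then
$$\mathbb E\,h\sin(Y/h)=e^{-\sigma^2/(2h^2)}\,h\sin(\mu/h).$$
Once the damping factor is divided out, this is close to $\mu$ when $|\mu|\ll h$, and its absolute value never exceeds $h$. A sine score therefore limits the bias from each edge to order $h$, even when $h<\sigma$.

For a symmetric matrix $R$ with positive diagonal, put $\sigma_R=\operatorname{diag}(R)^{1/2}$ and define
$$H=\exp\{\mathrm i\,\sigma_R^{-1}(R+\mathcal L(V))\sigma_R^{-1}/h\},\qquad \omega=\frac1{n^2}\sum_{i,j}\operatorname{Re}H_{ij},$$
$$F=\frac h\omega\,\sigma_R(\operatorname{Im}H)\sigma_R,\qquad \mathcal T_h(R,V)=(\mathcal L(V)-F)D.\tag{5}$$
The average $\omega$ estimates the damping factor, which depends on the unknown $A$.

**Algorithm 2: GLS with sine refinement**

Input: $X$, $D$, and $\epsilon\in(0,1/2)$. Put $\kappa=\epsilon/5$ and $t_*=\lceil\log_2\log n\rceil$.

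Output: $\widehat w$, $\widehat v$, $\widehat\gamma$, and standard errors $\widehat s_j$.

1. **Initialize.** Obtain $\widehat Q$, $\widehat V$ and $\widehat\tau$ from Algorithm 1 with $\ell=\log n$. Set $V_0=\widehat V$.
2. **Lower the bandwidth.** For $t=0,\dots,t_*$, set
$$h_t=2^{t_*-t}(\kappa r\log n)^{-1/2},\qquad V_{t+1}=\mathcal T_{h_t}(\widehat Q,V_t).$$
3. **Estimate the weights and design effect.** With $V=V_{t_*+1}$, set $\widehat w=V(D^TV)^{-1}\delta$ and $\widehat v=\widehat\tau\,\delta^T(D^TV)^{-1}\delta$.
4. **Form estimates and standard errors.** Set $\widehat\gamma=X^T\widehat w$ and $\widehat s_j^2=\widehat v\,X_j^T\widehat QX_j/\nu$.

If a step is undefined, the output may be chosen arbitrarily.

## 3 Theoretical results

We first give upper bounds for the three estimators, and then lower bounds. Together they yield the threshold.

### 3.1 GLS with restricted maximum likelihood

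**Theorem 2.** *Suppose that (A1) and (A2) hold. Let $\log n\le\ell\le cr$ and $\zeta=\sqrt{\ell/r}$. With probability at least $1-2e^{-\ell}$,*
$$\|\widetilde\Theta-\Theta\|_F\le C\sqrt{nd}\,\zeta,\qquad \frac{\|w(\widetilde\Theta)-w\|}{\|w\|}+\Big|\frac{v(\widetilde\Theta)}v-1\Big|\le Cd\zeta.$$

We prove Theorem 2 in Section B.

**Remarks.** The theorem allows subgaussian noise and $n>m$. Its bounds contain no centering bias, and tend to zero as $r$ grows with $n$ fixed.

### 3.2 Rates of convergence for Algorithms 1 and 2

**Theorem 3.** *Suppose that (A1)–(A3) hold, $n\le c_0r$, and $\log n\le\ell\le c_0r$. Consider Algorithm 1.*

**(I)** *There is a nonrandom $\tau\in[2/3,2]$ such that, with probability at least $1-Ce^{-3\ell}$,*
$$\operatorname{supp}\widehat\Theta\subseteq\operatorname{supp}\Theta,\qquad \|\widehat\Theta-\tau\Theta\|_{\max}\le C\zeta,\qquad |\widehat\tau-\tau|\le C\sqrt d\,\zeta.$$

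**(II)** *If $\ell=\log m$ and $d\zeta\le c$, then with probability at least $1-C/m^2$,*
$$|T_j(\widehat\Theta)-T_j(\Theta)|\le Cd\zeta\big(\sqrt{\log m}+|T_j(\Theta)|\big)\quad\text{for all }j.$$

**(III)** *Let $\ell=\log m$, $m\to\infty$, and $d\log^2m=o(\sqrt r)$. Let $\widehat{\mathcal R}(\alpha)$ and $\mathcal R^*(\alpha)$ be the BH rejection sets for the two-sided $t_\nu$ p-values of $T_j(\widehat\Theta)$ and $T_j(\Theta)$. For fixed $\alpha\in(0,1/4]$, there is $\eta_m\to0$ such that, with probability at least $1-C/m^2$,*
$$\mathcal R^*\big(\alpha/(1+\eta_m)\big)\subseteq\widehat{\mathcal R}(\alpha)\subseteq\mathcal R^*\big(\alpha(1+\eta_m)\big).$$

We prove Theorem 3 in Section C.

**Remarks.** The statistics $T_j$ are invariant to the scale $\tau$. Parts (II) and (III) hold for any number of non-null genes, and they account for the dependence between $\widehat\Theta$ and the gene being tested.

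**Theorem 4.** *Suppose that (A1)–(A3) hold, $C\le n\le c_0r$, and $d+n^\epsilon\le c\sqrt{r\log n}$. With probability at least $1-C/n$, Algorithm 2 satisfies*
$$\Big|\frac{\widehat v}v-1\Big|\le C\,\frac{d+n^\epsilon}{\sqrt{r\log n}},\qquad \frac{\|\widehat w-w\|}{\|w\|}+\frac{\|\widehat\gamma-\gamma^*\|}{\sqrt{mv}}\le C\,\frac{d+n^{1/2+\epsilon}}{\sqrt{r\log n}}.$$

We prove Theorem 4 in Section D.

### 3.3 Lower bounds

**Theorem 5.** *Let $n\ge C$, $C\log n\le d\le c_0n$, and $r\ge C\log^5n$. Put $\vartheta=\min\{1,d/\sqrt{r\log n}\}$. The following hold for every design and contrast in Section 2.*

**(I)** *For any estimators $\widehat v$, $\widehat w$ and $\widehat\gamma$, each of the events*
$$|\widehat v/v-1|\ge c\vartheta,\qquad \|\widehat w-w\|\ge c\vartheta\|w\|,\qquad \|\widehat\gamma-\gamma^*\|\ge c\vartheta\sqrt{mv}$$
*has probability at least $1/3$ under some element of $\mathcal P$.*

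**(II)** *For any test of $\beta=0$ against $\|\gamma\|^2\ge c\vartheta mv$, the maximal errors of the two types over $\mathcal P$ sum to at least $1/2$.*

We prove Theorem 5 in Section E.

**Remarks.** In the range of Theorem 4, the rate $d/\sqrt{r\log n}$ is thus minimax for the design effect when $d\ge n^\epsilon$. It is minimax for the weights when $d\ge n^{1/2+\epsilon}$. In the generality of Theorem 2, the upper and lower bounds differ by a factor $\log n$.

Part (II) says that overdispersion of relative size $c\vartheta$ cannot be attributed either to effects or to correlation. For $d\ge n^{1/2+\epsilon}$, the statistic $\|\widehat\gamma\|^2/(m\widehat v)$ attains this detection rate. This follows from Theorem 4, because
$$\|\gamma^*\|^2=(mv+\|\gamma\|^2)\{1+O_P(r^{-1/2})\}.$$

### 3.4 The threshold for oracle inference

Let $J$ be uniform on $\{1,\dots,m\}$ and independent of the data. We call a pair $(\widehat\gamma,\widehat s)$ *calibrated* if $(\widehat\gamma_J-\gamma_J)/\widehat s_J$ converges in distribution to $N(0,1)$, uniformly over $\mathcal P$.

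**Theorem 6.** *Fix $\epsilon\in(0,1/2)$. Let $n\to\infty$, with $r\ge n^{1+2\epsilon}$ and $d\le c_0n$.*

**(I)** *If $d=o(\sqrt{r\log r})$, then Algorithm 2 is calibrated. Moreover, in probability and uniformly over $\mathcal P$,*
$$\frac{\|\widehat\gamma-\gamma^*\|^2}{mv}\to0,\qquad \frac{\widehat v}v\to1,\qquad \frac{\widehat s_J^2}{a_{JJ}v}\to1.\tag{6}$$

**(II)** *If $\liminf d/\sqrt{r\log r}>0$, then no estimator attains either of the first two limits in (6) uniformly. For every calibrated pair, there is a sequence in $\mathcal P$ along which*
$$\frac{\widehat s_J^2}{a_{JJ}v}\to\infty\quad\text{in probability}.$$

We prove Theorem 6 in Section F.

**Remarks.** If $\beta$ were known, the sample covariance would be consistent in operator norm throughout this regime, and oracle inference would need no sparsity. The threshold is therefore entirely the cost of estimating the mean and covariance jointly.

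## 4 Conclusion

A sparse graph among the samples can take the place of null genes. With one data matrix and unrestricted means, it gives full efficiency and calibration for degrees of smaller order than $\sqrt{r\log r}$, and for no larger order.

The sharp result assumes Gaussian noise, bounded GLS weights, and polynomially more effective genes than samples. Without these assumptions, our bounds leave a logarithmic gap. The constants are not optimized, and we have not studied tuning in finite samples.

## References

Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. *J. R. Stat. Soc. B* 74.

Andrews, D. F. (1974). A robust method for multiple linear regression. *Technometrics* 16.

Bai, J., Choi, S. H. and Liao, Y. (2019). Feasible generalized least squares for panel data with cross-sectional and serial correlations. arXiv:1910.09004.

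Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Cao, Y., Lin, W. and Li, H. (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. *J. Amer. Statist. Assoc.* 114.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* 46.

DellaVigna, S., Imbens, G., Kim, W. and Ritzwoller, D. M. (2025). Using multiple outcomes to adjust standard errors for spatial correlation. arXiv:2504.13295.

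Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.

Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. *J. Amer. Statist. Assoc.* 114. arXiv:1611.04208.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* 102.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A. and Jain, P. (2014). Non-convex robust PCA. *Adv. Neural Inf. Process. Syst.* 27.

Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika* 58.

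Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* 50.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45.

Zhang, S., Wang, H. and Lin, W. (2023). CARE: large precision matrix estimation for compositional data. arXiv:2309.06985.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.

---

# Supplement

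## Outline

Section A collects preliminary results. Sections B–D prove the identification result and the upper bounds. Section E proves the lower bounds, and Section F proves the threshold.

## A Preliminary results

Put $U=\Theta D$ and $G=D^TU/n$. Under (A1), the eigenvalues of $G$ lie in $[1/M,M]$, and
$$\|U\|\le M\sqrt n,\qquad LD=U,\qquad \|w\|^2\asymp v\asymp\|\delta\|^2/n.$$
Suppose that $\|V-U\|_F\le\eta\sqrt n$ and that $G_V=D^TV/n$ satisfies $\|G_V^{-1}\|\le C$. The identity $G_V^{-1}-G^{-1}=G_V^{-1}(G-G_V)G^{-1}$ gives
$$\frac{\|V(D^TV)^{-1}\delta-w\|}{\|w\|}\le C\eta,\qquad \Big|\frac{\delta^TG_V^{-1}\delta}{\delta^TG^{-1}\delta}-1\Big|\le C\|G_V-G\|\le C\eta.\tag{S1}$$

For a vector $z$ with independent, centered, uniformly subgaussian entries, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|z^THz-\mathbb Ez^THz|>u)\le2\exp\{-c\min(u^2/\|H\|_F^2,\ u/\|H\|)\}.$$
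By (A2), $\|A/m\|_F^2\le\|A/m\|\le1/r$. Hence, for unit vectors $x,y$ and $0<u\le1$,
$$\mathbb P\big(|x^T(ZAZ^T/m-I)y|>u\big)\le2e^{-cru^2},\qquad \mathbb P\big(\|ZAZ^T/m-I\|>u\big)\le2\cdot9^ne^{-cru^2}.\tag{S2}$$
The second bound follows from the first by a $1/4$-net.

### A.1 The Gaussian residuals

Assume the conditions of Theorem 3. Write $O^TX=(O^TBO)^{1/2}\widetilde ZA^{1/2}$, where $\widetilde Z$ is a $\nu\times m$ standard Gaussian matrix. Define
$$Y=\widetilde ZA^{1/2}/\sqrt m,\qquad W=(YY^T)^{-1},\qquad \Gamma=O(O^TBO)^{-1/2}.$$
Then $\widehat Q=\Gamma W\Gamma^T$ and $Q=\Gamma\Gamma^T$.

The event $\mathcal E=\{\|YY^T-I\|\le1/2\}$ has probability at least $1-2e^{-cr}$. Write $\bar{\mathbb E}$ for expectation given $\mathcal E$. Given $\mathcal E$, the law of $W$ is invariant under orthogonal conjugation. Thus $\bar{\mathbb E}W=\tau I$ for some $\tau\in[2/3,2]$.

The map $\widetilde Z\mapsto Y$ is $r^{-1/2}$-Lipschitz in Frobenius norm. On $\mathcal E$, both $\|Y\|$ and $\|W\|$ are bounded, so $W$ and $\widehat Q$ are $Cr^{-1/2}$-Lipschitz there.

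If a scalar function $f(\widetilde Z)$ is $\lambda$-Lipschitz on an event $\mathcal F$ of probability at least $1/2$, then
$$\mathbb P\big(|f-\mathbb E[f\mid\mathcal F]|>C\lambda\sqrt u\ \big|\ \mathcal F\big)\le Ce^{-u},\qquad u\ge1.\tag{S3}$$
To see this, apply Gaussian concentration to a Lipschitz extension of $f$. The mean of the extension is within $C\lambda$ of $\mathbb E[f\mid\mathcal F]$.

**Convention.** In the rest of this section and in Sections C and D, the symbols $\Theta,U,G,L,Q$ denote $\tau$ times their true values. This changes neither $w$ nor $T_j(\Theta)$. The symbol $v$ keeps its original meaning.

By (S3) and a union bound, the event
$$\mathcal E_1=\mathcal E\cap\{\|\widehat Q-Q\|_{\max}\le C_1\zeta/2\}$$
has probability at least $1-Ce^{-3\ell}$. Projections onto convex sets are nonexpansive. Together with (A3), this gives
$$\mathcal L(U)=L,\qquad \|\mathcal L(V)\|_{\max}\le\frac Cn,\qquad \|\mathcal L(V)-\mathcal L(V')\|_{\max}\le\frac Cn\|V-V'\|_{\rm row}.\tag{S4}$$
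Since $n\ge1/c_0$, we have $Q_{ii}=\Theta_{ii}-L_{ii}\asymp1$. On $\mathcal E$, we also have $\widehat Q_{ii}\asymp1$ and $\|S\|\le C$.

## B Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Put $L'=L(\Theta')$. The matrix $\Delta=\Theta-\Theta'=L-L'$ has at most $2d-1$ nonzero entries per column.

The kernel of $L'$ has codimension $k$, so it is spanned by vectors $x$ with at most $k+1$ nonzero entries. For such $x$, the vector $Lx=\Delta x$ lies in the column space of $\Theta D$ and has at most $(k+1)(2d-1)$ nonzero entries. It therefore vanishes.

Thus $L$ and $L'$ have the same kernel, and hence the same column space. Every column of $\Delta$ lies in that space, and vanishes for the same reason. ∎

*Proof of Theorem 2.* Put $\Delta=\widetilde\Theta-\Theta$, $\Delta_L=L(\widetilde\Theta)-L$ and $\Delta_Q=\Delta-\Delta_L$. Each row of $\Delta$ has at most $2d$ nonzero entries, so Cauchy–Schwarz gives
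$$\|\Delta D\|_F\le C\sqrt d\,\|\Delta\|_F.\tag{S5}$$
Since $L=UG^{-1}U^T/n$ and both matrices satisfy (A1),
$$\|\Delta_L\|_F\le C\|\Delta D\|_F/\sqrt n\le C\sqrt{d/n}\,\|\Delta\|_F\le\tfrac12\|\Delta\|_F.$$
In particular, $\|\Delta_Q\|_F\ge\|\Delta\|_F/2$.

Let $R=B^{1/2}(ZAZ^T/m-I)B^{1/2}$. By (S2), $\|R\|_{\max}\le C\zeta$ with probability at least $1-2e^{-\ell}$. We now argue as in Rothman et al. (2008). As a function of $O^TQ(\Theta')O$, whose eigenvalues lie in $[1/M,M]$, the objective (4) is strongly convex. Its gradient at the truth is $O^TRO$. Therefore
$$c\|\Delta\|_F^2\le|\langle R,\Delta_Q\rangle|\le\|R\|_{\max}\big(\sqrt{2nd}\,\|\Delta\|_F+n\|\Delta_L\|_F\big)\le C\zeta\sqrt{nd}\,\|\Delta\|_F.$$
This is the first bound. The second follows from (S5) and (S1). ∎

## C Proof of Theorem 3

### C.1 Part (I)

Work on $\mathcal E_1$. We show by induction that $\|\mathcal L(V_t)-L\|_{\max}\le\lambda_t/2$. For $t=0$, this follows from (S4).

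Given the bound at $t$, we have $\|\widehat Q+\mathcal L(V_t)-\Theta\|_{\max}\le\lambda_t$. Thus $\Theta_t$ vanishes outside the support of $\Theta$, and $\|\Theta_t-\Theta\|_{\max}\le2\lambda_t$. It follows that $\|V_{t+1}-U\|_{\rm row}\le Md\lambda_t$. By (S4),
$$\|\mathcal L(V_{t+1})-L\|_{\max}\le C(d/n)\lambda_t\le\lambda_t/4\le\lambda_{t+1}/2.$$
The last threshold is at most $2C_1\zeta$. This proves the first two claims, and also gives
$$\|\widehat V-U\|_{\rm row}\le Cd\zeta.\tag{S6}$$

Next, $\|\widehat\Theta-\mathcal L(\widehat V)-Q\|_F\le C\sqrt{nd}\,\zeta$ and $\|S\|_F\le C\sqrt n$. By (S2),
$$\operatorname{tr}(QS)/\nu=\tau\operatorname{tr}(YY^T)/\nu=\tau+O(\zeta)$$
with probability at least $1-Ce^{-3\ell}$. Cauchy–Schwarz gives the bound on $\widehat\tau$.

We also record a stability property. Take two data sets in $\mathcal E_1$, and mark the second by primes. Both sequences $\Theta_t,\Theta'_t$ are supported on $\operatorname{supp}\Theta$, and soft thresholding is nonexpansive. Put
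$$\Sigma=\max_i\sum_{j:\Theta_{ij}\ne0}|\widehat Q_{ij}-\widehat Q'_{ij}|.$$
Then (S4) gives $\|V_{t+1}-V'_{t+1}\|_{\rm row}\le M\Sigma/2+\|V_t-V'_t\|_{\rm row}/2$. Hence
$$\|\widehat V-\widehat V'\|_{\rm row}\le M\Sigma\le M\min\big\{d\|\widehat Q-\widehat Q'\|_{\max},\ \sqrt d\,\|\widehat Q-\widehat Q'\|_F\big\}.\tag{S7}$$

### C.2 Part (II)

By Part (I), $(1-Cd\zeta)\Theta\preceq\widehat\Theta\preceq(1+Cd\zeta)\Theta$. The maps $\Theta'\mapsto v(\Theta')$ and
$$\Theta'\mapsto x^TQ(\Theta')x=\min_b\,(x-Db)^T\Theta'(x-Db)$$
are monotone and homogeneous. So the denominators of $T_j(\widehat\Theta)$ and $T_j(\Theta)$ have ratio $1+O(d\zeta)$.

Fix $j$, and put
$$o=A^{1/2}e_j/\sqrt{a_{jj}},\qquad z=\widetilde Zo,\qquad g=(O^TBO)^{1/2}O^T\{w(\widehat\Theta)-w\}/\sqrt v.$$
The difference of the numerators, divided by the oracle denominator, is $\sqrt\nu\,g^Tz/\|z\|$. It suffices to bound this by $Cd\zeta\sqrt\ell$ with probability at least $1-Cm^{-3}$. Each bound below holds with that probability.

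Let $z'$ be an independent copy of $z$, and set $\widetilde Z'=\widetilde Z+(z'-z)o^T$. This matrix is standard Gaussian and independent of $z$. Mark quantities computed from it by primes. By (S6) and (S1), $\|g'\|\le Cd\zeta$. The vector $z/\|z\|$ is uniform on the sphere and independent of $g'$, so
$$\sqrt\nu\,|g'^Tz|/\|z\|\le Cd\zeta\sqrt\ell.$$

It remains to compare $g$ with $g'$. With $b=(\widetilde Z+\widetilde Z')Ao/2$, we have
$$Y'Y'^T-YY^T=\{(z'-z)b^T+b(z'-z)^T\}/m.$$
Here $\|z'-z\|\le C\sqrt{\nu+\ell}$ and $\|b\|\le C(m/r)\sqrt{\nu+\ell}$. Thus $W-W'$ has rank at most two and norm at most $C(\nu+\ell)/r$.

The law of $W-W'$ is invariant under orthogonal conjugation, so each of its two eigenvectors may be taken to be uniform on the sphere. Their squared inner products with all rows of $\Gamma$ are then at most $C\min(1,\ell/\nu)$. Consequently, $\|\widehat Q-\widehat Q'\|_{\max}\le C\ell/r$.

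By (S7), and (S1) with $\widehat V'$ in place of $U$,
$$\sqrt\nu\,\|g-g'\|\le C\sqrt n\,d\ell/r\le Cd\zeta\sqrt\ell.$$
A union bound over $j$ proves Part (II).

### C.3 Part (III)

Let $p(t)=\mathbb P(|t_\nu|>t)$. The survival function of $\chi_1^2$ is log-convex and equals one at zero. Conditioning on the denominator of $t_\nu$ and applying Jensen's inequality gives two facts. First, $p(ut)\le p(t)^{u^2}$ for $0<u\le1$. Second, $p(t)\le1/2$ implies $t\ge0.6$.

Put $\eta=Cd(\log m)/\sqrt r$. By Part (II), if either statistic for gene $j$ has absolute value $t\ge0.6$, the other has absolute value at least $(1-\eta)t$. So if either p-value is at most $x\in[\alpha/(2m),1/2]$, the other is at most
$$x^{1-2\eta}\le(1+\eta_m)x,\qquad \eta_m=(2m/\alpha)^{2\eta}-1\to0.$$
If BH at level $\alpha'$ rejects $q$ hypotheses, their p-values are at most $\alpha'q/m$. Their other p-values are then at most $(1+\eta_m)\alpha'q/m$, so the other procedure rejects them at level $(1+\eta_m)\alpha'$. This gives both inclusions. ∎

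## D Proof of Theorem 4

Here $\ell=\log n$ and $n$ is large. Define
$$\sigma=\operatorname{diag}(Q)^{1/2},\quad \widehat\sigma=\operatorname{diag}(\widehat Q)^{1/2},\quad \rho=\sigma^{-1}Q\sigma^{-1},\quad \widehat\rho=\widehat\sigma^{-1}\widehat Q\widehat\sigma^{-1}.$$
On $\mathcal E_1$, we have $\|\widehat\sigma-\sigma\|\le C\zeta$. Also $h_0\ge\zeta$ and $n\zeta\le\sqrt{n\log n}$. Every bandwidth $h$ of the algorithm satisfies
$$1/(h\sqrt r)\le\sqrt{\log n},\qquad \zeta/h\le\log n.$$
We use two lemmas, proved in Sections D.2 and D.3.

**Lemma S1.** *Let $K$ be a sufficiently large constant, and let $c_0$ be sufficiently small given $K$. If $\|V-U\|_{\rm row}\le Kdh$, then (5) with $R=Q$ has $\omega\ge1/2$, and*
$$\|\mathcal T_h(Q,V)-U\|_{\rm row}\le Kdh/2.$$

**Lemma S2.** *For each bandwidth $h$ of the algorithm, there is a real $\varphi_h\in[\tfrac12e^{-1/(rh^2)},1]$ with the following property. Put $N_h=e^{\mathrm i\widehat\rho/h}-\varphi_he^{\mathrm i\rho/h}$. Fix unit vectors $x,y$ and a complex matrix $\Omega$ with $\|\Omega\|_{\max}\le1$. With probability at least $1-Cn^{-2}$,*
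$$\max_i\Big|\sum_j(N_h\circ\Omega)_{ij}\Big|\le C\sqrt n\log n,$$
$$\|N_h\circ\Omega\|\le C\sqrt{n\log n},\qquad |x^T(N_h\circ\Omega)y|\le C\sqrt d\log n.$$

### D.1 Proof of the theorem

**Step 1: a nonrandom comparison sequence.** Let $\bar V_0=\mathbb E[\widehat V\mid\mathcal E_1]$. By (S7), the entries of $\widehat V$ are $C\sqrt{d/r}$-Lipschitz on $\mathcal E_1$. So (S3) gives
$$\|V_0-\bar V_0\|_{\rm row}\le C\sqrt d\,\zeta$$
with probability at least $1-Cn^{-2}$. By (S6), $\|\bar V_0-U\|_{\rm row}\le Kdh_0$ for a large $K=K(k,M)$.

Define $\bar V_{t+1}=\mathcal T_{h_t}(Q,\bar V_t)$ and $h_{t_*+1}=h_{t_*}/2$. Lemma S1 gives
$$\|\bar V_t-U\|_{\rm row}\le Kdh_t,\qquad 0\le t\le t_*+1.\tag{S8}$$

**Step 2: the iterates follow this sequence.** Put
$$x_t=\|V_t-\bar V_t\|_{\rm row}/h_t+\sqrt n\log n.$$
Then $x_0\le C\sqrt n\log n$. Fix $t\le t_*$, suppose that $x_t\le n^{1/2+2\kappa}$, and write $h=h_t$ and $\varphi=\varphi_h$. Let $\widehat H,\widehat\omega,\widehat F$ be the quantities in (5) for $(\widehat Q,V_t)$. Let $\bar H,\bar\omega,\bar F$ be those for $(Q,\bar V_t)$. Set
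$$\widehat\Lambda=\widehat\sigma^{-1}\mathcal L(V_t)\widehat\sigma^{-1},\qquad \bar\Lambda=\sigma^{-1}\mathcal L(\bar V_t)\sigma^{-1}.$$
By (S4), $\|\widehat\Lambda-\bar\Lambda\|_{\max}\le Chx_t/n$. Hence
$$\|\widehat H-\varphi\bar H-N_h\circ e^{\mathrm i\bar\Lambda/h}\|_{\max}\le Cx_t/n.$$

The matrix $\bar\Lambda$ is nonrandom. We may therefore apply the row-sum bound of Lemma S2, absorbing the bounded factors $\sigma_{ii}\sigma_{jj}D_{jl}$ into $\Omega$. Replacing $\widehat\sigma$ by $\sigma$ costs at most $Cn\zeta\le Cx_t$ per row. We obtain
$$\|(\widehat\sigma\widehat H\widehat\sigma-\varphi\,\sigma\bar H\sigma)D\|_{\rm row}\le Cx_t,\qquad |\widehat\omega-\varphi\bar\omega|\le Cx_t/n.$$
Since $\varphi\ge n^{-\kappa}/2$, $\bar\omega\ge1/2$ and $3\kappa<1/2$, it follows that $\widehat\omega\ge\varphi/4$.

Using $\|\sigma\bar H\sigma D\|_{\rm row}\le Cn$, we conclude that $\|(\widehat F-\bar F)D\|_{\rm row}\le Chx_t/\varphi$. By (S4), we also have $\|(\mathcal L(V_t)-\mathcal L(\bar V_t))D\|_{\rm row}\le Chx_t$. Thus
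$$x_{t+1}\le Cx_t/\varphi\le Cx_t\exp\{1/(rh_t^2)\}.$$

The exponents sum to at most $\frac43\kappa\log n$, and $C^{t_*+1}$ is bounded by a power of $\log n$. The hypothesis $x_t\le n^{1/2+2\kappa}$ therefore persists through $t=t_*+1$. Together with (S8), this gives, with probability at least $1-C/n$,
$$\|V_t-U\|_{\rm row}\le h_t\big(Kd+n^{1/2+2\kappa}\big),\qquad 0\le t\le t_*+1.\tag{S9}$$

**Step 3: the design effect.** Let $h=h_{t_*}$ and $V=V_{t_*+1}$. We claim that
$$\|D^TV/n-G\|\le Ch(d+n^{5\kappa}).\tag{S10}$$
For $d\ge n^{1/2+2\kappa}$, this follows from (S9). Suppose that $d$ is smaller, and use the notation of Step 2 at $t=t_*$. Put
$$\Lambda=\sigma^{-1}L\sigma^{-1},\qquad \Phi=(\widehat\Lambda-\Lambda)/h,\qquad N=N_h\circ e^{\mathrm i\Lambda/h},\qquad H^0=e^{\mathrm i\sigma^{-1}\Theta\sigma^{-1}/h}.$$
The matrix $\Phi$ has rank at most $2k$. By (S4) and (S9), $\|\Phi\|_{\max}\le\eta:=Cn^{-1/2+2\kappa}$.

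We have $\widehat H=(\varphi H^0+N)\circ e^{\mathrm i\Phi}$, and the entries of the first factor have modulus one. Expanding $e^{\mathrm i\Phi}$ to first order gives
$$\widehat H=\varphi(\mathbf 1\mathbf 1^T+\mathrm i\Phi)+N+R,$$
where $R$ is the sum of three terms.

- The term $\varphi(H^0-\mathbf 1\mathbf 1^T)\circ(\mathbf 1\mathbf 1^T+\mathrm i\Phi)$ is supported on $\operatorname{supp}\Theta$. Its norm is at most $C\varphi d$.
- The Taylor remainder has entries of modulus at most $\eta^2$. Its norm is at most $n\eta^2$.
- The term $\mathrm iN\circ\Phi$ has norm at most $\sqrt{2k}\,\eta\|N\|$. Indeed, for unit vectors $x,y$, the matrix $\operatorname{diag}(x)\Phi\operatorname{diag}(y)$ has rank at most $2k$ and Frobenius norm at most $\eta$. Its nuclear norm is therefore at most $\sqrt{2k}\,\eta$.

By Lemma S2, $\|R\|\le C(\varphi d+n^{4\kappa})$. Moreover, $|\widehat\omega-\varphi|\le(\|N\|+\|R\|)/n$ and $\|\Phi\|\le n\eta$. Hence
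$$\frac{\operatorname{Im}\widehat H}{\widehat\omega}=\Phi+\frac{\operatorname{Im}N}{\widehat\omega}+R',\qquad \|R'\|\le\frac C\varphi\big(\eta\|N\|+\|R\|\big)\le C(d+n^{5\kappa}).$$
Since $\mathcal L(V_{t_*})=\widehat\sigma(\Lambda+h\Phi)\widehat\sigma$, the term $\Phi$ cancels in the update:
$$\mathcal L(V_{t_*})-\widehat F=\widehat\sigma\Lambda\widehat\sigma-h\,\widehat\sigma\big(\operatorname{Im}N/\widehat\omega+R'\big)\widehat\sigma.$$

Here $\|\widehat\sigma\Lambda\widehat\sigma-L\|\le C\zeta\le Ch\log n$ and $D^TLD/n=G$. Lemma S2 also gives
$$\|D^T\widehat\sigma N\widehat\sigma D\|/n\le\|D^T\sigma N\sigma D\|/n+C\zeta\|N\|\le C\sqrt d\log n.$$
Finally, $1/\widehat\omega\le8n^\kappa$ and $n^\kappa\sqrt d\log n\le C(d+n^{5\kappa})$. This proves (S10).

**Step 4: conclusion.** The right side of (S10) is small by assumption, so (S1) applies. With (S9), it gives the bound on $\widehat w$. Since $D^T(\widehat w-w)=0$,
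$$\|\widehat\gamma-\gamma^*\|^2/m=(\widehat w-w)^TS(\widehat w-w)\le C\|\widehat w-w\|^2.$$
By (S1) and (S10), $\delta^T(D^TV)^{-1}\delta$ estimates $v/\tau$ with relative error at most $Ch(d+n^\epsilon)$. Theorem 3 gives $|\widehat\tau/\tau-1|\le Ch\sqrt d\log n\le Ch(d+n^\epsilon)$. The bound on $\widehat v$ follows. ∎

### D.2 Proof of Lemma S1

Put $\Delta=\mathcal L(V)-L$. Then $Q+\mathcal L(V)=\Theta+\Delta$ and $\mathcal T_h(Q,V)-U=(\Delta-F)D$.

By (S4), the phases in (5) outside $\operatorname{supp}\Theta$ are at most $\eta:=CKd/n\le1/2$ in absolute value. Thus
$$0\le1-\omega\le\eta^2/2+2d/n\le1/2.$$
Outside the support, the inequality $|x-\sin x|\le|x|^3/6$ gives $|\Delta_{ij}-F_{ij}|\le Ch(\eta^3+d/n)$. On the support, $|\Delta_{ij}-F_{ij}|\le Ch$. Summing along a row,
$$\|(\Delta-F)D\|_{\rm row}\le Ch(d+n\eta^3)\le C'dh(1+K^3c_0^2),$$
where $C'$ does not depend on $K$. Take $K\ge4C'$, and then $c_0$ with $K^3c_0^2\le1$. ∎

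### D.3 Proof of Lemma S2

Let $\xi=W_{12}/\sqrt{W_{11}W_{22}}$. Given $\mathcal E$, its law is symmetric, so $\varphi_h=\bar{\mathbb E}e^{\mathrm i\xi/h}$ is real.

*The damping factor.* Let $y_1$ be the first row of $Y$, written as a column, and let $Y_-$ contain the other rows. Then $-W_{12}/W_{11}$ is the first coordinate of $(Y_-Y_-^T)^{-1}Y_-y_1$. Given $Y_-$, it is centered Gaussian. Its conditional variance is at most $2/r$ whenever $Y_-Y_-^T\succeq I/2$, and in particular on $\mathcal E$. Therefore
$$\mathbb E\cos\{W_{12}/(hW_{11})\}\ge\mathbb P(\mathcal E)\,e^{-1/(rh^2)}.$$
By (S3),
$$\bar{\mathbb E}|\xi-W_{12}/W_{11}|\le C\,\bar{\mathbb E}\big(|W_{12}|\,|W_{11}-W_{22}|\big)\le C/r.$$
It follows that
$$\varphi_h\ge e^{-1/(rh^2)}-C/(rh)-Ce^{-cr}\ge\tfrac12e^{-1/(rh^2)}.$$
The last step uses $e^{-1/(rh^2)}\ge n^{-\kappa}$ and $1/(rh)\le\sqrt{(\log n)/n}$.

*The bias.* Write $\rho_{ij}=\sin\alpha$, with $|\alpha|\le\pi|\rho_{ij}|/2$. Let $W_0$ be the leading $2\times2$ block of $W$. By orthogonal invariance, $\widehat\rho_{ij}$ has the same conditional law as
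$$f(\alpha,W_0)=\frac{x^TW_0y}{\sqrt{x^TW_0x\;y^TW_0y}},\qquad x=(1,0)^T,\quad y=(\sin\alpha,\cos\alpha)^T.$$
We have $f(\alpha,\tau I)=\rho_{ij}$, $f(0,W_0)=\xi$ and $f(0,\tau I)=0$. The mixed derivatives of $f$ are bounded on the convex set $\frac23I\preceq W_0\preceq2I$. Hence
$$|f(\alpha,W_0)-\rho_{ij}-\xi|\le C|\rho_{ij}|\,\|W_0-\tau I\|.$$
By (S3), this gives $|\bar{\mathbb E}(N_h)_{ij}|\le C|\rho_{ij}|/(h\sqrt r)$.

*The fluctuations.* On $\mathcal E$, the diagonal of $\widehat Q$ is bounded below and $\|\widehat Q\|\le C$. So $\widehat\rho$ is $Cr^{-1/2}$-Lipschitz in Frobenius norm there. For fixed $\Psi$ and $u\ge1$, (S3) and the bias bound give
$$\Big|\sum_{i,j}\Psi_{ij}(N_h)_{ij}\Big|\le C\sqrt{\log n}\,\Big(\|\Psi\|_F\sqrt u+\sum_{i,j}|\Psi_{ij}||\rho_{ij}|\Big)$$
with conditional probability at least $1-Ce^{-u}$.

The rows of $\Theta$ have $\ell_1$ norm at most $C\sqrt d$, and those of $L$ have $\ell_1$ norm at most $C$. Thus the matrix $(|\rho_{ij}|)$ has row sums and operator norm at most $C\sqrt d$.

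For the first bound of the lemma, take $\Psi$ to be one row of $\Omega$, with $u=3\log n$, and use a union bound over rows. For the third, take $\Psi=(xy^T)\circ\Omega$ and the same $u$. For the second, take this $\Psi$ with $u=Cn$, and use a union bound over a $1/4$-net for $x$ and $y$. ∎

## E Proof of Theorem 5

Let $\theta=c_1\vartheta$ for a small constant $c_1$. Given $\Theta$, let $E$ have $r$ independent $N(0,\Theta^{-1})$ columns.

**Lemma S3.** *For every $u\in\{-1,1\}^n$, there are priors $\Pi_+$ and $\Pi_-$ on matrices satisfying (A1) with the following properties. Under $\Pi_\pm$,*
$$\Theta D=(I\pm\theta\operatorname{diag}u)D\quad\text{almost surely}.$$
*The two marginal laws of $O^TE$ are within $C/n$ in total variation.*

Under each prior, the bound in (A3) holds. The weights and design effect take nonrandom values $w_\pm$ and $v_\pm$.

### E.1 Proof of the theorem

By the Schur–Horn theorem, there is a rank-$r$ projection in $\mathbb R^m$ with constant diagonal. Equivalently, there is $\Upsilon\in\mathbb R^{r\times m}$ with unit columns and $\Upsilon\Upsilon^T=(m/r)I$. The matrix $A=\Upsilon^T\Upsilon$ satisfies (A2). We take
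$$X=(D\beta_0+E)\Upsilon.$$
The data are then a function of $O^TE$ and $\beta_0+D^TE/n$.

*Part (I).* Give $\beta_0$ independent centered Gaussian entries with a common variance. As that variance tends to infinity, the joint law of $(E,\beta_0+D^TE/n)$ approaches that of $(E,\beta_0)$ in total variation. Choose the variance so that this distance is at most $1/n$ under both priors. The two marginal laws of $X$ are then within $C/n$.

It suffices to show that the targets are separated. An estimator cannot be within less than half the separation of both, so its two error probabilities sum to at least $1-o(1)$.

For the design effect, take $u=\mathbf 1$. Then $v_\pm=\|\delta\|^2/\{n(1\pm\theta)\}$, and $v_-/v_+\ge1+2\theta$.

For the weights, choose $u$ with $\|D^T\operatorname{diag}(u)D\|_F^2\le M^4n$. Such a $u$ exists because the bound holds on average over random signs. Put
$$G_\pm=I\pm\theta D^T\operatorname{diag}(u)D/n,\qquad x=(G_+^{-1}+G_-^{-1})\delta/n.$$
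Then $O^T(w_+-w_-)=\theta\,O^T\operatorname{diag}(u)Dx$, so
$$\|w_+-w_-\|^2\ge\theta^2(n-M^4)\|x\|^2\ge c\theta^2\|\delta\|^2/n.$$

The two oracle estimators $X^Tw_\pm$ are functions of the data. Under either prior, with probability at least $1-e^{-cr}$,
$$\|X^T(w_+-w_-)\|^2=(m/r)\|E^T(w_+-w_-)\|^2\ge c\theta^2mv_\pm.$$

*Part (II).* Take $u=\mathbf 1$. Under $\Pi_\pm$, the matrix $D^TE/n$ is independent of $O^TE$, and its entries are independent with variance $1/\{n(1\pm\theta)\}$.

Under $\Pi_-$, set $\beta_0=0$. Under $\Pi_+$, give $\beta_0$ independent centered Gaussian entries whose variance is the difference of these two variances. Then $\beta_0+D^TE/n$ has the same law in both cases, so the laws of $X$ are within $C/n$. In the second case, $\|\gamma\|^2\ge\theta mv_+$ with probability at least $1-e^{-cr}$. ∎

### E.2 Proof of Lemma S3

We need two further lemmas, proved in Section E.3.

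**Lemma S4.** *Let $K\ge1$ be an integer and let $|t|\le b/2$. There is a random variable $\xi\in[-b,b]$ whose odd moments of order at most $K$ vanish, and which satisfies $\mathbb P(\xi\ne t)\le2K|t|/b$.*

**Lemma S5.** *Let $R\succ0$, let $g$ be a vector, and let $K\le r/4$. Suppose that $\xi$ has vanishing odd moments up to order $K$, and that $|\xi|\,g^TR^{-1}g\le e^{-2}\sqrt{K/r}$. Then the two mixtures*
$$\mathbb E_\xi\,N\big(0,(R\pm\xi gg^T)^{-1}\big)^{\otimes r}$$
*are within $e^{-K}$ in total variation.*

**Step 1: a sparse decomposition.** For each set $I\subset\{1,\dots,n\}$ of size $k+1$, define $g_I$ by
$$g_I^Tx=\det([D,x]_I),$$
where the subscript selects rows. Then $g_I$ is supported on $I$, $D^Tg_I=0$, and $\|g_I\|\le C$.

Let $a$ be a positive vector. The Schur complement formula gives
$$x^TQ(\operatorname{diag}a)x=\frac{\det([D,x]^T\operatorname{diag}(a)[D,x])}{\det(D^T\operatorname{diag}(a)D)}.$$
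Expanding the numerator by Cauchy–Binet,
$$Q(\operatorname{diag}a)=\sum_Iq_I(a)\,g_Ig_I^T,\qquad q_I(a)=\frac{\prod_{i\in I}a_i}{\det(D^T\operatorname{diag}(a)D)}.\tag{S11}$$
In particular, $\sum_Ig_Ig_I^T=n^kOO^T$.

**Step 2: the priors.** Put $a^\pm=\mathbf 1\pm\theta u$ and $t_I=\{q_I(a^+)-q_I(a^-)\}/2$. Then $|t_I|\le C\theta n^{-k}$. Let
$$K=\lceil(k+3)\log n\rceil,\qquad b=c_2\sqrt{K/r},$$
where $c_2$ is a constant with $2c_2\max_I\|g_I\|^2\le e^{-2}$. Since $d\le n$, we have $|t_I|\le b/2$ for small $c_1$.

Draw independent variables $\xi_I$ from Lemma S4 with $t=t_I$, and define
$$\Xi=\sum_I\xi_Ig_Ig_I^T,\qquad \Theta_\pm=\operatorname{diag}(a^\pm)\pm\sum_I(\xi_I-t_I)g_Ig_I^T.$$
The sums annihilate $D$, so $\Theta_\pm D=\operatorname{diag}(a^\pm)D$. By (3) and (S11),
$$Q(\Theta_\pm)=\bar Q\pm\Xi,\qquad \bar Q=\tfrac12\{Q(\operatorname{diag}a^+)+Q(\operatorname{diag}a^-)\}.\tag{S12}$$

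**Step 3: the priors satisfy (A1) with high probability.** For a given $i$, the expected number of sets $I\ni i$ with $\xi_I\ne t_I$ is at most
$$CK\theta/b\le Cc_1d\le d/(12k).$$
By Chernoff's bound, this number exceeds $d/(2k)$ with probability at most $2^{-d/(2k)}\le n^{-2}$. So, with probability at least $1-1/n$, every row of $\Theta_\pm$ has at most $1+d/2\le d$ nonzero entries.

We next use the matrix Bernstein inequality (Tropp, 2012). For independent, centered, symmetric $n\times n$ matrices $M_I$ with $\|M_I\|\le\lambda$ and $\|\sum_I\mathbb EM_I^2\|\le s^2$, it states that
$$\mathbb P\Big(\Big\|\sum_IM_I\Big\|>x\Big)\le2n\exp\Big\{-\frac{x^2/2}{s^2+\lambda x/3}\Big\}.$$
Here $\mathbb E\xi_I=0$ and $\mathbb E\xi_I^2\le3Kb|t_I|$. By Step 1, we may take $\lambda=Cb$ and $s^2=CKb$. Since $r\ge C\log^5n$,
$$\mathbb P(\|\Xi\|>1/8)\le2n\exp(-c\sqrt r/K^{3/2})\le n^{-k-3}.\tag{S13}$$
The same bound holds if some terms of $\Xi$ are deleted or change sign.

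Also, $\|\sum_It_Ig_Ig_I^T\|\le C\theta$. Outside the event in (S13), the eigenvalues of $\Theta_\pm$ therefore lie in $[1/2,2]$. This interval is contained in $[1/M,M]$, because the conditions on $D$ force $M\ge2$. Let $\Pi_\pm$ be the law of $\Theta_\pm$ conditioned on (A1), an event of probability at least $1-2/n$.

**Step 4: total variation.** For a symmetric $\nu\times\nu$ matrix $R$, let $P_R=N(0,R^{-1})^{\otimes r}$ if $R\succ0$. Otherwise let $P_R$ be a fixed law. By (S12) and Step 3, it suffices to compare the unconditioned mixtures $\mathbb EP_{O^T(\bar Q\pm\Xi)O}$.

Change the signs of the $\xi_I$ one at a time. When changing $\xi_I$, condition on all other variables. Let $R$ be the resulting $\nu\times\nu$ matrix with the $I$th term omitted. By (S13), $R\succeq\frac12I_\nu$ except with probability $n^{-k-3}$. In that case, Lemma S5 applies with $g=O^Tg_I$.

Each change therefore costs at most $e^{-K}+n^{-k-3}\le2n^{-k-3}$ in total variation. There are at most $n^{k+1}$ changes, so the total cost is at most $2n^{-2}$. ∎

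### E.3 Proofs of Lemmas S4 and S5

*Proof of Lemma S4.* Let $f$ be an odd polynomial of degree at most $K$, and let $\|f\|_\infty$ be its supremum norm on $[-b,b]$. Bernstein's polynomial inequality states that
$$|f'(x)|\le K\|f\|_\infty/\sqrt{b^2-x^2}.$$
Hence $|f(t)|\le(2K|t|/b)\|f\|_\infty$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-b,b]$, of norm at most $2K|t|/b$, with $\int f\,d\mu=-f(t)$ for all such $f$. Let $\mu'$ be the sum of the positive part of $\mu$ and the reflection of its negative part about zero. This positive measure has the same norm and the same integrals of odd functions. Normalizing the sum of $\mu'$ and the unit mass at $t$ gives the law of $\xi$. ∎

*Proof of Lemma S5.* Put $z=\xi\,g^TR^{-1}g$. Relative to $N(0,R^{-1})^{\otimes r}$, the law with precision $R+\xi gg^T$ has density
$$f_z=(1+z)^{r/2}e^{-z\chi/2},$$
where the statistic $\chi$ has the $\chi_r^2$ distribution under the reference law. For complex $z$ with $|z|=\varrho:=\sqrt{K/r}\le1/2$,
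$$\mathbb E|f_z|=\Big(\frac{|1+z|}{1+\operatorname{Re}z}\Big)^{r/2}\le(1+4\varrho^2)^{r/4}\le e^K.$$
By Cauchy's formula, the $l$th Taylor coefficient of $z\mapsto f_z$ has $L^1$ norm at most $e^K\varrho^{-l}$.

The difference of the two mixtures contains only odd powers $l>K$, and the mixing variable satisfies $|z|\le e^{-2}\varrho$. The total variation distance is thus at most $e^K\sum_{l>K}e^{-2l}\le e^{-K}$. ∎

## F Proof of Theorem 6

If $n\ge r^{1/4}$, then $\log n\asymp\log r$. If $n<r^{1/4}$, then $d/\sqrt r\le r^{-1/4}$. So we may replace $\log r$ by $\log n$ in both conditions on $d$.

*Part (I).* Since $n^{1/2+\epsilon}\le\sqrt r$, Theorem 4 gives the first two limits in (6). With $z$ as in Section C.2,
$$X_j^T\widehat QX_j=a_{jj}\,z^TWz.$$
By (S2), $\|W-I\|\to0$ in probability, and $\|z\|^2/\nu\to1$. This gives the third limit.

The first limit, the bound $a_{jj}\ge1/M$, and Markov's inequality over $J$ show that $(\widehat\gamma_J-\gamma_J^*)/\sqrt{a_{JJ}v}\to0$ in probability. The variable $(\gamma_J^*-\gamma_J)/\sqrt{a_{JJ}v}$ is exactly standard normal. Calibration follows.

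*Part (II).* The first assertion follows from Theorem 5, since $\vartheta$ is bounded away from zero.

For the second, use the priors in the proof of Theorem 5(I) with $u=\mathbf 1$. Then $a_{jj}=1$ and $w_+=w_-=w$, so $\gamma^*$ is the same function of $X$ under both priors.

Given $\Theta$, the vector $E^Tw$ is independent of $O^TE$, because $O^TBw=0$. Its law is $N(0,v_\pm I)$, whatever the value of $\Theta$. By Lemma S3 and the choice of the prior on $\beta_0$, there is one law $\mathbb Q$ such that, under either prior, the joint law of $(X,\gamma^*-\gamma)$ is within $C/n$ of
$$\mathbb Q\otimes N(0,v_\pm A).$$

Let $(\widehat\gamma,\widehat s)$ be calibrated. Draw $X\sim\mathbb Q$, and draw independent standard normal variables $N_1,N_2$. Define
$$\Psi=\frac{\widehat\gamma_J-\gamma_J^*+\sqrt{v_+}\,N_1}{\widehat s_J},\qquad \eta=\frac{\sqrt{v_--v_+}}{\widehat s_J}.$$
Uniform convergence in distribution passes to mixtures. Hence both $\Psi$ and $\Psi+\eta N_2$ converge to $N(0,1)$. Their difference is tight, so $\eta$ is tight.

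Let $(\Psi_\infty,\eta_\infty,N_2)$ be any subsequential limit in distribution. Then $N_2$ is independent of the other two variables, and both $\Psi_\infty$ and $\Psi_\infty+\eta_\infty N_2$ are standard normal. Therefore
$$1=\mathbb E(\Psi_\infty+\eta_\infty N_2)^2=1+\mathbb E\eta_\infty^2.$$
Thus $\eta\to0$ in probability.

Since $v_--v_+\ge2\theta v_+$ and $\theta$ is bounded away from zero, it follows that $\mathbb E\min\{1,v/\widehat s_J^2\}\to0$ under the first prior. For each $n$, choose an element of $\mathcal P$ at which this expectation is at most its prior average. Along that sequence, $\widehat s_J^2/(a_{JJ}v)\to\infty$ in probability. ∎
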